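# HOW FAR CAN LAUNCH TIMING STEER A FROZEN POLICY? ONE NAT PER CALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative action-chunking policy is often deployed with frozen weights, which leaves the controller one decision: when to launch the next inference. This decision is usually understood as a way to keep observations fresh. We show that it is also a mechanism for policy improvement, because a controller that reads the buffered chunk can discard its unfavorable part. We prove that such selection moves the trajectory law by at most one nat of KL divergence per call, for every MDP, latency and chunk length, and that the constant one is sharp.

When single actions have small effects and the dynamics are predictable over a long chunk, optimal launch timing coincides to first order with KL-regularized reinforcement learning. The temperature is the price of a call. An explicit rule attains this value: hand over to a new chunk where the cumulative soft advantage of the old one peaks. Timing can also reproduce a fine-tuned policy exactly in law. We find the exact range of likelihood ratios for which this is always possible. For deterministic dynamics, consistent generators and long chunks, we show that the number of calls required is asymptotically the KL divergence.

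## 1 INTRODUCTION

Diffusion and flow policies control robots by sampling chunks of future actions (Chi et al., 2025). Sampling is slow, so a new chunk is computed while the previous one executes and is conditioned on the actions already committed (Black et al., 2025a;b). Anonymous (2026) made the launch times the object of learning. They showed that a Wait/Launch meta policy improves a frozen generator, and they explained the gain by information: a later launch may see an event that an earlier launch misses.

Two of their measurements suggest a second mechanism. Among their eight Kinetix delay settings, the gain is largest at zero delay, where immediate launching already uses the current state at every step. Moreover, hiding the action buffer from the meta policy lowers its success rate. A chunk is a random sample, and by choosing where to abandon it the meta policy selects among the generator's outputs.

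This kind of selection looks weak. There is one candidate at a time, actions cannot be edited, and every new chunk must be followed for a full latency period. The performance bound of Anonymous (2026) gives it no credit and charges the generator's imitation error in full. This leads to our question:

*How much of the effect of fine-tuning can be obtained by launch timing alone, and at what cost in calls?*

Our contributions are as follows.

- We prove that reading the buffer is worth at most one nat per call (Section 4). We also solve an example with no new information, in which the best controller leaves the generator idle half of the time.

- We bound the optimal timing value from both sides by the optimal KL-regularized value, in every MDP and with explicit errors (Section 5). The lower bound comes from a deterministic launch rule.

- We give a necessary and sufficient condition for timing to reproduce every policy in a likelihood-ratio band. For deterministic dynamics and consistent generators, we give an exact emulation at asymptotically one call per nat (Section 6).

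## 2 RELATED WORK

**Inference timing for action chunks.** Anonymous (2026) formulate launch timing as a semi-MDP and analyze fitted Q-iteration. Wu et al. (2026) trigger inference on changes in the environment, and Zhu et al. (2026) fine-tune policies under latency. We know of no earlier characterization of the trajectory laws that timing can produce.

**Steering a frozen sampler.** KL-regularized control is classical (Kappen, 2005; Todorov, 2009). Best-of-$n$ selection changes a law by at most $\log n-(n-1)/n$ nats (Beirami et al., 2024), which is below $0.17$ nat per sample for every $n$. Its blockwise form (Mudgal et al., 2024) and backtracking samplers (Rohatgi et al., 2025) need several candidates or revocable actions. Speculative decoding keeps a prefix of a draft but then samples a correction computed from the target (Leviathan et al., 2023), which a launch controller cannot do. Our Lemma 2 borrows the device of keeping the longest accepted prefix from block verification (Sun et al., 2024). Theorem 3 builds on the one-retry idea of online thinning (Dwivedi et al., 2019) and resetting attacks (Mahloujifar et al., 2018).

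**Splitting a process at its maximum.** A process stopped at the overall maximum of a positive martingale behaves like the process tilted by that martingale. Versions of this principle are due to Williams (1974), Kersting & Memişoğlu (2004), Nikeghbali & Yor (2006) and Kardaras (2015), and it motivates our launch rule. Parts (i) and (iii) of our Lemma 1 are known forms of Doob's inequalities (Gilat, 1986; Harremoës, 2008). Our contribution is the resulting theory of launch timing, including constructions that respect latency and finite chunks.

## 3 LAUNCH TIMING OVER A FROZEN GENERATOR

State and action sets are finite, and no bound depends on their sizes. Inference takes $\Delta\ge1$ steps. A chunk has length $L\ge2\Delta$ and its first $\Delta$ entries are protected, so it supplies $K=L-\Delta$ new actions.

We index actions by the time at which they become irrevocable. At step $t=1,\dots,H$, the controller commits the action $a_t$ that will be executed $\Delta$ steps later. The history $x_t$ consists of the states observed so far and $a_1,\dots,a_{t-1}$, with $x_1$ fixed. Let $r_t(x_t,a_t)$ be the expected reward when $a_t$ is executed. Histories then form an MDP with return $R=\sum_t r_t(x_t,a_t)$.

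**Interaction protocol.** A launch at step $t$ draws
$$z=(z_t,\dots,z_{t+K_t-1})\sim\pi_{\rm chunk}(\cdot\mid x_t),\qquad K_t=\min\{K,H-t+1\}.$$
Thus the generator sees committed actions, as in Black et al. (2025b), but does not see discarded ones. At every step, the committed action is read from the latest chunk. Step 1 is a launch. Launches are at least $\Delta$ steps apart, and a launch is forced when the chunk runs out.

A *meta policy* chooses Wait or Launch from the history, all earlier chunks and private randomness. It is *buffer-blind* if it does not use uncommitted entries. Let $N$ be the number of launches, and define the optimal value at call price $\lambda$ by
$$V(\lambda)=\max_{\pi_{\rm meta}}\mathbb E[R-\lambda N].$$

**Fresh and buffered actions.** The *hold run* from $(t,x_t)$ draws one chunk and commits all of it. In this run, let $p_{h|t}(\cdot\mid x_h)$ be the conditional law of $z_h$ given $x_t$ and $z_t,\dots,z_{h-1}$. The *base policy* $p_t=p_{t|t}$ uses a fresh chunk at every step. We write $\mathbb P$ for its trajectory law, and $\mathbb P^\pi$ for that of any closed-loop policy $\pi_t(a\mid x)$.

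The generator is *consistent* if $p_{h|t}=p_h$ along every hold run. Under deterministic dynamics, this says that it samples the conditionals of one law on action sequences, which is the aim of prefix-conditioned training. We assume consistency only where stated.

## 4 WHY READING THE BUFFER MATTERS

### 4.1 Non-monotonic Value without New Information

Consider an MDP with one physical state, actions $\pm1$ and reward $r_t=a_t$. The generator outputs independent fair signs, so every buffer-blind policy has value zero. Define the *utilization* of a meta policy as $\rho=\Delta\,\mathbb E[N]/(H+\Delta)$.

**Proposition 1 (Value as a function of utilization).** *Every meta policy in this example satisfies*
$$\mathbb E[R]\le (H+\Delta)\sqrt{2\rho(1-\rho)/\Delta}.$$
*Let $\Delta\to\infty$ and $K/\Delta\to\infty$ with $H\ge K$. For each $\rho_0\in(0,1)$, Algorithm 1 with suitable parameters has utilization $\rho_0+o(1)$ and attains this bound up to a factor $1-o(1)$.*

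The proof is in Appendix A.3. The optimal value is therefore asymptotic to $H/\sqrt{2\Delta}$. It is reached at utilization one half, even though calls are free. Launching rarely gives few chances to discard, while launching immediately leaves no choice of where to cut.

### 4.2 One Nat per Call

**Theorem 1 (Limit of selection).** *Fix any MDP, generator and meta policy, and let $\mathbb Q$ be the joint law of the trajectory and the launch times. There is a buffer-blind meta policy whose corresponding law $\mathbb Q^\circ$ satisfies*
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q^\circ)\le\mathbb E_{\mathbb Q}[N].$$
*If the generator is consistent, the KL divergence of the trajectory law from $\mathbb P$ is at most $\mathbb E_{\mathbb Q}[N]$.*

The proof is in Appendix A.2. The theorem separates the two uses of timing. The buffer-blind policy accounts for reaction to observations, and selection adds at most one nat per call to it. The bound does not grow with the number of possible cut points in a chunk.

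## 5 A NEAR-OPTIMAL META-CONTROL POLICY

### 5.1 Launching at the Peak of the Soft Advantage

Fix a temperature $\tau>0$. Set $U_{H+1}=0$ and define
$$Q_t(x,a)=r_t(x,a)+\mathbb E[U_{t+1}(x_{t+1})\mid x,a],\qquad U_t(x)=\tau\log\sum_a p_t(a\mid x)e^{Q_t(x,a)/\tau}.$$
The *soft advantage* is $g_t=(Q_t-U_t)/\tau$. The optimal value of KL-regularized fine-tuning is
$$U(\tau):=U_1(x_1)=\max_\pi\big\{\mathbb E^\pi[R]-\tau\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P)\big\}.\tag{1}$$
Along the hold run from $(t,x_t)$, put
$$G_j=\sum_{h=t}^{t+j-1}g_h(x_h,a_h),\qquad \widehat G_j=\mathbb E[G_j\mid z],\qquad 0\le j\le K_t.$$
So $\widehat G_j$ is the predicted soft advantage of the first $j$ entries of the chunk.

> **Algorithm 1: Peak Launching**
>
> **Require:** temperature $\tau>0$ and bonus $\beta>0$.
>
> Set $t=1$. While $t\le H$:
> 1. Launch at step $t$ and obtain $z$.
> 2. Choose $T$ to maximize $\widehat G_j+\beta\mathbf 1\{j=K_t\}$ over $\min\{\Delta,K_t\}\le j\le K_t$.
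> 3. Commit $T$ entries of $z$ and set $t\leftarrow t+T$.

The rule is feasible, because the value of $T$ is first needed when the chunk returns. The bonus avoids spending a call on a small gain.

### 5.2 Performance Analysis

Two quantities control the error. The first is the largest effect of one action,
$$\delta=\max_{t,x,a,a'}\big(g_t(x,a)-g_t(x,a')\big).$$
For the second, define along a hold run
$$c_h=\log\sum_a p_{h|t}(a\mid x_h)e^{g_h(x_h,a)},\qquad C_j=\sum_{h=t}^{t+j-1}c_h,$$
and let
$$\xi=\max_{t,x_t}\ \mathbb E\Big[\max_j|C_j|+\max_j|G_j-\widehat G_j|\Big].$$
The first term of $\xi$ measures staleness and vanishes for consistent generators. The second measures prediction error and vanishes for deterministic dynamics. Both concern a single chunk.

**Theorem 2 (Launch timing and KL-regularized control).** *Fix any MDP and generator, and let*
$$\varepsilon=\frac{\delta}{2}+\frac{\Delta\delta^2}{8}+\xi+e^{-\beta}.$$

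*(a) Every meta policy satisfies $\mathbb E[R]-\tau(1+\xi)\mathbb E[N]\le U(\tau)$.*

*(b) Algorithm 1 satisfies $\mathbb E[R]-\tau(1-\varepsilon)\mathbb E[N]\ge U(\tau)-\tau\beta\lceil H/K\rceil$.*

*Consequently,*
$$V\big((1+\xi)\tau\big)\ \le\ U(\tau)\ \le\ V\big((1-\varepsilon)\tau\big)+\tau\beta\lceil H/K\rceil .$$

The proof is in Appendix B.1. Discreteness, latency and unpredictability change only the effective price of a call. The additive term is the price, at $\tau$ per call, of $\beta$ times the number of calls needed to keep the buffer nonempty. The proof also applies to any learned critic with $U_{H+1}=0$, with $U(\tau)$ read as $U_1(x_1)$. Its Bellman residual then enters through $c_h$.

**Corollary 1.** *Let $\bar N$ and $R_{\rm peak}$ be the expected calls and return of Algorithm 1, and let $R_0=\mathbb E_{\mathbb P}[R]$.*

*(a) Suppose $\alpha:=(1-\varepsilon-\beta\lceil H/K\rceil/\bar N)/(1+\xi)\ge0$. Let $R'$ be the value of any meta policy with at most $\bar N$ expected calls, or of any closed-loop policy with $\mathrm{KL}(\mathbb P^\pi\|\mathbb P)\le\bar N$. Then*
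$$R_{\rm peak}-R_0\ge\alpha\,(R'-R_0).$$

*(b) Suppose that at temperature $\tau=\gamma\sqrt\Delta$ we have $\xi=0$, and each $Q_t(x,\cdot)$ has oscillation at most $\gamma$. With $\beta=1$, every closed-loop policy $\pi$ satisfies*
$$\mathbb E^\pi[R]-R_{\rm peak}\le\gamma\sqrt\Delta\,\big(\mathrm{KL}(\mathbb P^\pi\|\mathbb P)+\lceil H/K\rceil\big).$$

When $\alpha$ is near one, part (a) says that $\bar N$ well-timed calls are worth as much as the best fine-tuning within $\bar N$ nats. Part (b), applied to an expert $\pi$, shows that timing repairs imitation error. The bound of Anonymous (2026) is linear in the total variation error of the generator, whereas KL is quadratic in small likelihood-ratio errors.

The next result shows that Theorem 2 tolerates rare abrupt events, and that some predictability is necessary.

**Proposition 2 (Role of predictability).**

*(a) Suppose every transition has a nominal outcome of probability at least $1-\nu$, and $p_{h|t}=p_h$ whenever all transitions since the launch were nominal. Then $\xi\le5K^2\delta\nu$.*

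*(b) Change the reward in Section 4.1 to $s_ta_t$, where $s_t$ is an independent fair sign observed at step $t$. Then $U(\tau)$ and $\delta$ are unchanged, but every meta policy has $\mathbb E[R]\le\mathbb E[N]\le\lceil H/\Delta\rceil$. Hence $\xi$ cannot be removed from Theorem 2(b).*

## 6 EXACT EMULATION OF FINE-TUNED POLICIES

We now ask for the same trajectory law as a fine-tuned policy. Let $H=n\Delta$ and $K=\ell\Delta$, and divide time into $n$ blocks of $\Delta$ steps. A *block policy* $q=(q_k)$ draws block $k$ given the history at its first step. Any retrained generator under immediate launching is a block policy.

In this section, $p_k$ is the law of block $k$ in a fresh chunk, and $p_{k|s}$ is its conditional law in a chunk launched at block $s$. For $0<m<1<M$, we say that $q$ lies in the *band* $[m,M]$ if
$$q_1=p_1,\qquad m\,p_k\le q_k\le M\,p_k\quad(k\ge2).$$
The first condition is unavoidable, since no meta policy can affect the first block.

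### 6.1 Which Policies Can Be Reproduced

For $\eta\in(0,1]$, call the generator *$\eta$-stable* if $p_{k|s}\ge\eta\,p_k$ whenever $s<k<s+\ell$. This allows stochastic dynamics and generators that react to observations.

**Theorem 3 (Exact trust region of timing).** *Fix $m,M,\eta$ and $\ell$. The following are equivalent.*

1. *For every MDP, horizon $n\Delta$, $\eta$-stable generator and block policy in the band $[m,M]$, some meta policy has exactly the trajectory law of that block policy.*
2. $\displaystyle m\sum_{j=1}^{\ell}\eta^{\,j-1}M^{-j}\ge1.$

The proof is in Appendix C.1. The result applies to short chunks. For a consistent generator with $L=3\Delta$, timing can change the conditional probabilities of all blocks after the first by any prescribed amounts up to $\pm28\%$.

### 6.2 How Many Calls Are Needed

**Theorem 4 (One call per nat).** *Suppose the dynamics are deterministic, the generator is consistent and $\ell\ge3$. Let $\mathbb Q$ be the law of a block policy in the band $[1-\kappa,1+\kappa]$, where $0<\kappa\le1/20$. The least expected number of calls $N^\star$ among meta policies with trajectory law exactly $\mathbb Q$ satisfies*
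$$\max\Big\{\mathrm{KL}(\mathbb Q\|\mathbb P),\Big\lceil\frac n\ell\Big\rceil\Big\}\le N^\star\le(1+30\kappa)\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\Big\lceil\frac n{\ell-1}\Big\rceil\log\frac1\kappa\Big).$$

The proof is in Appendix C.3. Taking $\kappa=1/20$ determines $N^\star$ up to an absolute constant for every $\ell\ge3$. If the block ratios equal $1\pm\kappa$, then $\mathrm{KL}\ge(n-1)\kappa^2/2$. In that case $N^\star/\mathrm{KL}\to1$ when $\kappa\to0$ and $n\ge\ell\gg\kappa^{-2}\log(1/\kappa)$. The constant in Theorem 1 is therefore sharp at every latency.

Without latency there is an exact formula that needs no band. For $\mathbb Q\ll\mathbb P$, let $w_t=\mathbb Q(a_{1:t})/\mathbb P(a_{1:t})$. Let $\bar w_t$ be its maximum over the possible values of $a_t$, given $a_{1:t-1}$.

**Theorem 5 (Instantaneous inference).** *Suppose the dynamics are deterministic, the generator is consistent, $K=H$, and a chunk may be replaced after any number of entries, including zero. The least expected number of calls that produces $\mathbb Q$ is*
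$$\mathbb E_{\mathbb P}\Big[\max_{1\le t\le H}\bar w_t\Big].$$
*The minimum is unchanged if the sampler may store all generated sequences and restart from any of their prefixes.*

The proof is in Appendix C.4. For $H=1$ this is the usual cost of rejection sampling, so Theorem 4 needs some restriction on jumps of the likelihood ratio. If $w_t\le Mw_{t-1}$, Lemma 1(iii) bounds the cost by $M(\mathrm{KL}+O(\log(2+\mathrm{KL})))$.

## 7 CONCLUSION

Launch timing selects among a generator's outputs at a rate of at most one nat per call. When that rate is attainable, the timing problem reduces to KL-regularized control, and the time to hand over is the peak of the cumulative soft advantage.

Several limits remain. The first-order equivalence needs long chunks, small single-step effects and predictability within a chunk, although Theorems 1 and 3 hold outside that regime. We count generator calls and do not count the work of evaluating critics or likelihoods. Generators that read discarded actions are outside our model. The theory also does not say how much of any reported empirical gain is due to selection.

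## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

All results are theoretical. Appendices A–C contain the proofs.

## A PROOFS AND DETAILS FOR SECTION 4

### A.1 Preliminaries

**Lemma 1.** *Let $w_0=1,w_1,\dots,w_n$ be a nonnegative martingale on a finite probability space, and let $w^*=\max_jw_j$.*

*(i) $\mathbb E\log w^*\le1$.*

*(ii) If $w_j\le e^\delta w_{j-1}$ for all $j$, where $\delta\ge0$, then for $\beta>0$,*
$$\mathbb E\max\{\log w^*,\ \log w_n+\beta\}\ge1-\delta/2-e^{-\beta}.$$

*(iii) For $0<\theta<1$, $\ (1-\theta)\mathbb E w^*\le\mathbb E[w_n\log w_n]+\log(1/\theta)$.*

*Proof.* Let $w_j^*$ be the running maximum, $y_j=\log(w^*_j/w^*_{j-1})$ and $v=w_n/w^*$. Whether or not $w_j$ is a new maximum,
$$w_j/w^*_{j-1}=w_j/w^*_j+e^{y_j}-1.$$
The left side has the same expectation as $w_{j-1}/w^*_{j-1}$. Summing over $j$ gives
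$$\mathbb E\sum_j(e^{y_j}-1)=1-\mathbb Ev.\tag{2}$$
Since $\log w^*=\sum_j y_j$ and $y\le e^y-1$, part (i) follows.

For (ii), we have $y\ge(1-\delta/2)(e^y-1)$ on $[0,\delta]$. So (2) gives $\mathbb E\log w^*\ge1-\delta/2-\mathbb Ev$. The maximum in (ii) equals $\log w^*+(\log v+\beta)^+$, and $(\log v+\beta)^+\ge v-e^{-\beta}$ on $[0,1]$.

For (iii), note that $w^*_j-w^*_{j-1}=w_j(1-e^{-y_j})\le w_jy_j$ and $\mathbb E[w_jy_j]=\mathbb E[w_ny_j]$. Hence $\mathbb Ew^*\le1+\mathbb E[w_n\log w^*]$. Now use
$$w_n\log(w^*/w_n)\le\theta w^*-w_n+w_n\log(1/\theta).\qquad\square$$

**Summing over launches.** After a launch, follow the real trajectory until the next launch. Then continue a fictitious trajectory with the old chunk and independent transitions. Launch decisions do not see future transitions, so the result is a hold run, conditionally on everything before the launch.

We use this coupling throughout. If a quantity attached to each launch has conditional expectation at most $c$, its sum over launches has expectation at most $c\,\mathbb E[N]$. The same holds for lower bounds.

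### A.2 Proof of Theorem 1

Let $u_t$ be the meta action and $o_t=(x_t,u_1,\dots,u_t)$. Let $\lambda_t$ be the last launch time up to $t$. Define a buffer-blind policy that launches with probability
$$\mathbb Q(u_t=\mathsf{launch}\mid x_t,u_1,\dots,u_{t-1}),$$
and takes any feasible action on records of $\mathbb Q$-probability zero. Under its law $\mathbb Q^\circ$, the action $a_t$ has conditional law $p_{t|\lambda_t}(\cdot\mid x_t)$ given $o_t$.

Let $q_t(\cdot\mid o_t)$ be the corresponding conditional law under $\mathbb Q$, set equal to $p_{t|\lambda_t}$ on null records. It is absolutely continuous with respect to $p_{t|\lambda_t}$, because committed actions come from the chunk. The launch probabilities and transition kernels of the two laws agree, so
$$\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)=\mathbb E_{\mathbb Q}\sum_{h=1}^H\log\frac{q_h(a_h\mid o_h)}{p_{h|\lambda_h}(a_h\mid x_h)}.$$

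Consider the hold run of a launch at $t$, with the record extended by Wait actions. The running product of the ratios $q_h/p_{h|t}$ is a nonnegative martingale starting at one. Wherever the chunk is cut, its contribution to the sum is at most the logarithm of this martingale's maximum. By Lemma 1(i), each launch contributes at most one in expectation.

For a consistent generator, the trajectory marginal of $\mathbb Q^\circ$ is $\mathbb P$. Data processing gives the last claim. $\square$

### A.3 Proof of Proposition 1

**Upper bound.** Let $S_j$ be a sum of $j$ fair signs, and let $\theta>0$. The process $e^{2\theta(S_j-\theta j)}$ is bounded by the martingale $e^{2\theta S_j}/\cosh^j(2\theta)$. Lemma 1(i) gives $\mathbb E\max_j(S_j-\theta j)\le1/(2\theta)$.

Apply this to the entries of a chunk after its first $\Delta$. If the chunk is held for $T$ steps, then
$$\mathbb E[S_T-\theta T]\le\frac1{2\theta}-\theta\Delta.$$
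Only the last chunk can have fewer than $\Delta$ entries. It is then held to the end, and the left side is at most zero. Summing over launches and writing $\theta=c/\sqrt\Delta$ gives
$$\mathbb E[R]\le\theta(H+\Delta)+\Big(\frac1{2\theta}-\theta\Delta\Big)\mathbb E[N]=\frac{H+\Delta}{\sqrt\Delta}\Big(c(1-\rho)+\frac\rho{2c}\Big).\tag{3}$$
Minimizing over $c$ proves the bound.

**Attainment.** Take $c^2=\rho_0/(2(1-\rho_0))$, $\tau=1/(2\theta)$ and $\beta=\log(K/\Delta)$. In this example,
$$\xi=0,\qquad\delta=2/\tau,\qquad U(\tau)=H\tau\log\cosh(1/\tau)=\theta H-O(H/\tau^3).$$
Also $\tau(1-\varepsilon)=1/(2\theta)-\theta\Delta-1-\tau e^{-\beta}$. We have $N\le2H/\Delta$ and $\lceil H/K\rceil\le2H/K$. Theorem 2(b), whose proof does not use this proposition, therefore shows that Algorithm 1 attains the right side of (3) up to $o(H/\sqrt\Delta)$.

The line $c(1-\rho)+\rho/(2c)$ is tangent at $\rho_0$ to the strictly concave function $\sqrt{2\rho(1-\rho)}$. Comparison with the upper bound forces $\rho\to\rho_0$, and the claim follows. $\square$

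## B PROOFS AND DETAILS FOR SECTION 5

### B.1 Proof of Theorem 2

Under any meta policy or closed-loop policy, the values $U_t$ telescope in expectation:
$$\mathbb E[R]=U(\tau)+\tau\,\mathbb E\sum_{h=1}^Hg_h(x_h,a_h).\tag{4}$$
Each $p_he^{g_h}$ is a probability law. Hence $\mathbb E^\pi\sum_h g_h\le\mathrm{KL}(\mathbb P^\pi\|\mathbb P)$, with equality for $\pi_h=p_he^{g_h}$. This verifies (1).

Fix a launch at $(t,x_t)$ and let $w_j=e^{G_j-C_j}$ along its hold run. Given $x_h$, the next action has law $p_{h|t}$. By the definition of $c_h$, the process $w_j$ is thus a martingale for the filtration generated by $x_{t+j}$. Since $c_h\ge\min_ag_h(x_h,a)$, we also have $w_j\le e^\delta w_{j-1}$.

**Part (a).** For any holding time $T$,
$$G_T\le\log w^*+\max_j|C_j|.$$
Lemma 1(i) gives $\mathbb E[G_T]\le1+\xi$. Sum over launches and substitute in (4).

**Part (b).** Let $d=\min\{\Delta,K_t\}$. The holding time of Algorithm 1 is a function of $z$, so $\mathbb E[G_T]=\mathbb E[\widehat G_T]$. Therefore
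$$\begin{aligned}\mathbb E\big[G_T+\beta\mathbf 1\{T=K_t\}\big]&=\mathbb E\max_{d\le j\le K_t}\big(\widehat G_j+\beta\mathbf 1\{j=K_t\}\big)\\&\ge\mathbb E\max_{d\le j\le K_t}\big(\log w_j+\beta\mathbf 1\{j=K_t\}\big)-\xi\\&\ge\mathbb E\log w_d+1-\delta/2-e^{-\beta}-\xi.\end{aligned}$$
The last line applies Lemma 1(ii) to $w_{d+i}/w_d$, conditionally on $x_{t+d}$.

Hoeffding's lemma states that $\log\mathbb Ee^Y\le\mathbb EY+\delta^2/8$ when $Y$ lies in an interval of length $\delta$. It gives $\mathbb E[g_h-c_h\mid x_h]\ge-\delta^2/8$, and hence $\mathbb E\log w_d\ge-\Delta\delta^2/8$. The displayed expectation is therefore at least $1-\varepsilon$.

A chunk with $T=K_t$ either supplies $K$ steps or is the last chunk. There are at most $\lceil H/K\rceil$ such chunks. Summing over launches gives
$$\mathbb E\sum_h g_h\ge(1-\varepsilon)\mathbb E[N]-\beta\lceil H/K\rceil,$$
and (4) completes the proof. $\square$

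### B.2 Proof of Corollary 1

For (a), Theorem 2(a) and (1) give $R'\le U(\tau)+\tau(1+\xi)\bar N$. Theorem 2(b) gives $R_{\rm peak}\ge U(\tau)+\alpha\tau(1+\xi)\bar N$. Subtract $R_0$, and use $U(\tau)\ge R_0$ and $0\le\alpha\le1$.

For (b), we have $\delta\le1/\sqrt\Delta$, so $\varepsilon\le1/2+1/8+1/e<1$. Hence $R_{\rm peak}\ge U(\tau)-\tau\lceil H/K\rceil$. Apply (1). $\square$

### B.3 Proof of Proposition 2

For (a), the identity $\sum_ap_he^{g_h}=1$ implies $|g_h|\le\delta$, and hence $|c_h|\le\delta$. Given $z$, the hold run is nominal with probability at least $1-K\nu$. In that case $C_j=0$, and $G_j$ equals a function $G_j^0$ of $z$. In every case, $|C_j|\le K\delta$ and $|G_j-G^0_j|\le2K\delta$. Thus
$$\mathbb E\max_j|C_j|\le K^2\delta\nu,\qquad\mathbb E\max_j|G_j-G_j^0|\le2K^2\delta\nu.$$
By Jensen's inequality the second bound also holds for $\widehat G_j-G^0_j$. Add the three bounds.

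For (b), the rewards $s_hz_h$ in a hold run are independent fair signs, even conditionally on $z$. Let $S_j$ be their partial sums. The decision to cut sees one reward ahead, so $T'=\min\{T+1,K_t\}$ is a stopping time. Hence $\mathbb E[S_T]\le\mathbb E[S_{T'}]+1=1$, and $\mathbb E[R]\le\mathbb E[N]$. Without $\xi$, the computation in Appendix A.3 with $\rho_0=1/2$ would give a value of order $H/\sqrt\Delta$, a contradiction. $\square$

## C PROOFS AND DETAILS FOR SECTION 6

### C.1 Proof of Theorem 3

**Sufficiency.** Define $d_0=0$ and $d_j=(m+\eta d_{j-1})/M$. Condition 2 says that $d_\ell\ge1$. Since $d_\ell\le m/(M-\eta)$, it implies
$$\eta\ge M-m,\qquad\eta d_{\ell-1}\ge M-m.\tag{5}$$

We launch only at block boundaries, and each decision inspects only the next buffered block. Consequently, given the history and the last launch block $s$, the next buffered block has law $p_{k+1|s}$.

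Let $X_k$ be the history after $k$ blocks. Under the policy constructed so far, let $\mu_k(s)$ be the conditional probability, given $X_k$, that block $k$ came from a launch at block $s$. We maintain
$$F_k(j):=\sum_{s>k-j}\mu_k(s)\ge\min\{1,d_j\},\qquad0\le j\le\ell.\tag{6}$$
This holds for $k=1$.

Fix $X_k$ and abbreviate $p=p_{k+1}$. For each block $b$ with $p(b)>0$, let $f(b)=q_{k+1}(b)/p(b)$. By (5) and (6), we have $0\le f(b)-m\le\eta F_k(\ell-1)$. We can therefore write
$$f(b)-m=\sum_{s=k-\ell+2}^k\psi(s,b),\qquad0\le\psi(s,b)\le\eta\mu_k(s),$$
filling the term $s=k$ to capacity first, then $s=k-1$, and so on. Set $\psi=0$ in all other cases.

If the current chunk is exhausted, launch. Otherwise, if it was launched at $s$ and its next block is $b$, wait with probability
$$\frac{\psi(s,b)\,p(b)}{\mu_k(s)\,p_{k+1|s}(b)},$$
which is at most one by stability.

The probability of waiting and committing $b$ is $q_{k+1}(b)-mp(b)$. So a launch has probability $m$, and the committed block has law $q_{k+1}$. Transitions within the block depend only on $X_k$ and $b$. Bayes' rule thus gives
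$$\mu_{k+1}(k+1)=m/f(b),\qquad\mu_{k+1}(s)=\psi(s,b)/f(b)\quad(s\le k).$$
By the filling order, for $1\le j\le\ell$,
$$F_{k+1}(j)=\min\Big\{1,\frac{m+\eta F_k(j-1)}{f(b)}\Big\}\ge\min\Big\{1,\frac{m+\eta}M,d_j\Big\}=\min\{1,d_j\}.$$
This completes the induction.

**Necessity.** Take one physical state, actions $\{0,1\}$ and $n=\ell+1$. Call the first step of each block a *slot*. The generator outputs $0$ at all other steps. Let $\zeta=(1-m)/(M-m)$. The slots within a chunk are independent. The first equals $1$ with probability $\zeta$, and each later one equals $1$ with probability $\eta\zeta$. This generator is $\eta$-stable.

The target has independent slots, equal to $1$ with probability $\zeta$ in block 1 and $M\zeta$ afterwards. Since $1-M\zeta=m(1-\zeta)$, it lies in the band.

Suppose a meta policy, launching at arbitrary steps, reproduces the target. Let $E_k$ be the event that the first $k$ slots equal $1$. For $s\ge2$, let $f_s$ be the probability that $E_{s-1}$ occurs and a chunk is launched whose first slot is slot $s$. That slot must be committed, because launches are at least $\Delta$ steps apart. Considering the outcome $0$ gives
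$$f_s(1-\zeta)\le\Pr(E_{s-1})\,m(1-\zeta).$$
A chunk contains at most $\ell$ slots. So slot $\ell+1$ comes from a chunk whose first slot is some $s\ge2$, and
$$\Pr(E_{\ell+1})\le\sum_{s=2}^{\ell+1}m\Pr(E_{s-1})\,\zeta(\eta\zeta)^{\ell+1-s}.$$
Dividing by $\Pr(E_{\ell+1})=\Pr(E_{s-1})(M\zeta)^{\ell+2-s}$ gives condition 2. $\square$

### C.2 Turning a Decomposition into a Meta Policy

Assume deterministic dynamics and a consistent generator. Let $\mathcal F_k$ be generated by the first $k$ blocks, and let $w_k=d\mathbb Q/d\mathbb P$ on $\mathcal F_k$. In the rest of this appendix, unmarked expectations are under $\mathbb P$.

**Lemma 2.** *For $1\le s\le n$, let $\varphi_s\ge0$ be $\mathcal F_{s-1}$-measurable. Let $(S^s_k)_{k\ge s}$ be a $[0,1]$-valued supermartingale that vanishes for $k\ge s+\ell$ and for $k>n$. Suppose that*
$$w_k=\sum_{s\le k}\varphi_sS^s_k,\qquad1\le k\le n.\tag{7}$$
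*If $S_s^s=1$ for all $s$, some meta policy has law $\mathbb Q$ and makes $\mathbb E\sum_s\varphi_s$ calls in expectation. If immediate redrawing is allowed, it suffices that $\mathbb E[S^s_s\mid\mathcal F_{s-1}]>0$ wherever $\varphi_s>0$.*

Here $\varphi_s$ is a density of launches, and $S^s_k$ is the probability that a chunk launched at $s$ survives through block $k$.

*Proof.* Write $\bar S^s_k=\mathbb E[S^s_{k+1}\mid\mathcal F_k]$. Given a chunk launched at $s$, mark each of its blocks $k$ independently with probability
$$h_k=\frac{S^s_k-\bar S^s_k}{1-\bar S^s_k},$$
where $0/0=0$. Commit the chunk through its last marked block, and then launch. If there is no mark, redraw.

Since $h_k+(1-h_k)\bar S_k^s=S^s_k$, backward induction shows that block $k$ is committed with conditional probability $S^s_k$, given the blocks up to $k$. In particular, redrawing never occurs when $S^s_s=1$.

We claim that the expected number of launches made after a given prefix of $s-1$ blocks is $\varphi_s$ times the $\mathbb P$-probability of that prefix. Suppose this holds for all $s\le k$. By (7), the committed prefix of length $k$ then has density $w_k$. For $k<n$, the density of committing it and needing a new chunk next is
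$$\begin{aligned}\sum_{s\le k}\varphi_s(S^s_k-\bar S^s_k)&=w_k-\mathbb E\big[w_{k+1}-\varphi_{k+1}S^{k+1}_{k+1}\mid\mathcal F_k\big]\\&=\varphi_{k+1}\,\mathbb E[S^{k+1}_{k+1}\mid\mathcal F_k].\end{aligned}$$
Each draw receives a mark with probability $\mathbb E[S^{k+1}_{k+1}\mid\mathcal F_k]$, which proves the claim for $s=k+1$. The base case follows in the same way from $1=\mathbb Ew_1=\varphi_1\mathbb ES^1_1$. $\square$

### C.3 Proof of Theorem 4

The lower bounds follow from Theorem 1 and from the chunk length. For the upper bound we construct a decomposition (7). Put $m=1-\kappa$ and $M=1+\kappa$. Then $w_0=w_1=1$ and $w_k/w_{k-1}\in[m,M]$.

**Construction.** We divide the blocks adaptively into consecutive phases $[\sigma,\omega]$. Within a phase, all chunks except the newest share one survival probability. Write
$$A_k=\sum_{s=\sigma}^k\varphi_s,\qquad v_k=\frac{w_k-\varphi_k}{A_{k-1}}\quad(k>\sigma).$$
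Start with $\varphi_\sigma=mw_{\sigma-1}$, except that $\varphi_1=1$. While the phase continues, set
$$\varphi_{\sigma+1}=Mw_\sigma-A_\sigma,\qquad\varphi_{k+1}=\max\{Mw_k-A_k,\ (1-v_k)\varphi_k\}\quad(k>\sigma).$$
Call $\sigma+1$ a *push*, and call $k+1$ a push if the first term attains the maximum.

The phase ends at the first $k$ such that $k=n$, or $k=\sigma+\ell-2$, or $k>\sigma$ and $v_k<5\kappa^2$. In the last case we call it *early*. Phase ends are stopping times, and each $\varphi_s$ is $\mathcal F_{s-1}$-measurable.

For $s\in[\sigma,\omega]$, define
$$S_s^s=1,\qquad S^s_k=v_k\quad(s<k\le\omega),\qquad S^s_{\omega+1}=S^s_\omega\Big(\frac{w_{\omega+1}}{w_\omega}-m\Big)\quad(\text{if }\omega<n),$$
and let all later values be zero.

**Invariants.** We show by induction that, for $\sigma<k\le\omega$,
$$0\le\varphi_k\le4\kappa A_{k-1},\qquad w_k\le A_k,\qquad0\le v_k\le1.\tag{8}$$
In every case $A_k\ge Mw_{k-1}\ge w_k$. Since $1-v_k=(A_k-w_k)/A_{k-1}$, this gives $v_k\le1$.

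Suppose $k$ is a push, so that $A_k=Mw_{k-1}$. If $k=\sigma+1$, then $w_\sigma/A_\sigma\in[1,M/m]$, and so
$$0\le\varphi_k/A_{k-1}\le M^2/m-1\le4\kappa.$$
At later pushes $w_{k-1}\le A_{k-1}$, which gives $0\le\varphi_k\le\kappa A_{k-1}$. In both cases,
$$1-v_k\le2\kappa\,w_{k-1}/A_{k-1}\le2\kappa M/m\le3\kappa.\tag{9}$$

Suppose $k$ is not a push. Then $0\le\varphi_k\le\varphi_{k-1}\le4\kappa A_{k-1}$. Substituting $w_{k-1}=\varphi_{k-1}+v_{k-1}A_{k-2}$ gives $w_{k-1}-\varphi_k=v_{k-1}A_{k-1}$. Hence
$$v_k=v_{k-1}+\frac{w_k-w_{k-1}}{A_{k-1}},\qquad|v_k-v_{k-1}|\le\kappa.\tag{10}$$
Moreover $w_{k-1}/A_{k-1}\le v_{k-1}+4\kappa$, and $v_{k-1}\ge5\kappa^2$ because the phase continued. So $v_k\ge(1-\kappa)v_{k-1}-4\kappa^2\ge0$. This proves (8).

**Hypotheses of Lemma 2.** All survival values lie in $[0,1]$. They vanish from $\omega+2$ onward, and $\omega+2\le s+\ell$. For $\sigma<k<\omega$, the inequality $\varphi_{k+1}\ge(1-v_k)\varphi_k$ gives
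$$\mathbb E[v_{k+1}\mid\mathcal F_k]=(w_k-\varphi_{k+1})/A_k\le v_k.$$
Every other step of $S^s$ is pathwise nonincreasing. So $S^s$ is a supermartingale.

For $\sigma<k\le\omega$, only the current phase contributes to (7), and its contribution is $\varphi_k+v_kA_{k-1}=w_k$. Now let $k=\sigma>1$. The previous phase has at least two blocks, since $\ell\ge3$, so it carried all of $w_{\sigma-1}$. It now contributes $w_\sigma-mw_{\sigma-1}$, and $\varphi_\sigma$ supplies the rest. The case $k=1$ is immediate.

Lemma 2 therefore yields a meta policy with law $\mathbb Q$ and expected number of calls
$$\bar N=\mathbb E\sum_{\rm phases}A_\omega.$$

**Cost of one phase.** If $\omega>\sigma$, let $i$ be the last push. By (9) and (10), the terms that follow it within the phase satisfy $\varphi_{i+1}\le3\kappa\varphi_i$ and $\varphi_{i+2}\le12\kappa^2\varphi_i$. Each later term is at most $1-5\kappa^2$ times its predecessor. Their sum is at most
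$$(3\kappa+12/5)\varphi_i\le3\varphi_i\le12\kappa A_i.$$
Since $A_i=Mw_{i-1}$, we obtain
$$A_\omega\le(1+14\kappa)\max_{\sigma-1\le k\le\omega}w_k.\tag{11}$$
This also holds when $\omega=\sigma$.

**Number of phases.** If a phase is early, (9) shows that $\omega$ is not a push. Thus $\varphi_\omega\le3\kappa\varphi_i\le12\kappa^2A_\omega$, and
$$w_\omega=\varphi_\omega+v_\omega A_{\omega-1}\le17\kappa^2A_\omega.$$
The $\mathbb Q$-expected number of early phases equals $\mathbb E\sum_{\rm phases}w_\omega\mathbf 1\{\text{early}\}$, which is at most $17\kappa^2\bar N$. Every other phase has $\ell-1$ blocks or is the last. With $J=\lceil n/(\ell-1)\rceil$, the number $\Phi$ of phases therefore satisfies
$$\mathbb E_{\mathbb Q}\Phi\le J+17\kappa^2\bar N.$$

**Total cost.** For each phase, condition on $\mathcal F_{\sigma-1}$. Apply Lemma 1(iii), with $\theta=\kappa$, to $w_k/w_{\sigma-1}$ stopped at $\omega$. Multiply by $w_{\sigma-1}$, take expectations and sum over phases. Under $\mathbb Q$, the terms $\log(w_\omega/w_{\sigma-1})$ telescope to $\log w_n$. With (11), this gives
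$$(1-\kappa)\bar N\le(1+14\kappa)\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+(J+17\kappa^2\bar N)\log\frac1\kappa\Big).$$
For $\kappa\le1/20$ we have $\kappa\log(1/\kappa)\le0.15$, so the coefficient of $\bar N$ on the right is at most $4.4\kappa$. Finally, $(1+14\kappa)/(1-5.4\kappa)\le1+30\kappa$. $\square$

### C.4 Proof of Theorem 5

Take blocks of one step, and let $A_0=0$ and $A_k=\max_{j\le k}\bar w_j$. The sequence $A_k$ is nondecreasing and $\mathcal F_{k-1}$-measurable, with $A_k\ge\max\{w_k,1\}$ for $k\ge1$.

**Attainment.** Set $\varphi_s=A_s-A_{s-1}$ and $S^s_k=w_k/A_k$ for $s\le k\le H$. Each $S^s$ is a $[0,1]$-valued supermartingale, and (7) holds. If $\varphi_s>0$ then $\bar w_s>0$, so $\mathbb E[S^s_s\mid\mathcal F_{s-1}]>0$. Lemma 2 gives a sampler with $\mathbb EA_H$ expected calls.

**Optimality.** Consider any sampler that repeatedly extends the empty prefix, or a prefix of an earlier sequence, and finally outputs one of the sequences obtained. Let $\varphi_s(a_{1:s-1})$ be its expected number of calls at the prefix $a_{1:s-1}$, divided by $\mathbb P(a_{1:s-1})$.

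Suppose the output begins with $a_{1:k}$. The first call that produced this prefix was made at $a_{1:s-1}$ for some $s\le k$. A union bound gives
$$\mathbb Q(a_{1:k})\le\mathbb P(a_{1:k})\sum_{s\le k}\varphi_s(a_{1:s-1}).$$
The sum does not depend on $a_k$, so it is at least $\bar w_k$. Hence $\sum_{s\le H}\varphi_s\ge A_H$ on every path, and the expected number of calls is at least $\mathbb EA_H$. $\square$
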